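\documentclass[twocolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\maj}{maj}

\begin{document}
\title{The Limit of Polynomial Adder Verification:\\ A Size Threshold for And-Inverter Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polynomial formal verification of adders has been established one architecture at a time. We determine how far the guarantee extends if only the size of the circuit is known. Circuits are And-Inverter Graphs, i.e.~they consist of two-input AND gates and free inverters.

We prove that an $n$-bit adder with incoming carry needs $7n$ gates, and that every adder with $7n+k$ gates has the structure of a Ripple Carry Adder at all but $O(k)$ bit positions. Hence all its signals have BDDs of size $n\cdot 2^{O(k)}$. For $k\le n$, a fully testable adder with at most $7n+k$ gates needs BDDs of size $2^{\Omega(k)}$ under every variable ordering. So symbolic simulation is polynomial for all adders with at most $7n+k$ gates if and only if $k=O(\log n)$. Under the Exponential Time Hypothesis, no other algorithm improves the dependence on $k$ to $2^{o(k)}$. It also follows that adders of depth $o(n)$ need $(7+\Omega(1))n$ gates.
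\end{abstract}

\section{Introduction}

A verification tool is most useful if its run time can be predicted. For adders, Drechsler \cite{polyadd} gave such a guarantee: in the {\em Ripple Carry Adder} (RCA), the Conditional Sum Adder and the Carry Look Ahead Adder every internal signal has a small BDD, so symbolic simulation takes polynomial time. Explicit bounds and prefix adders followed \cite{fast,prefix}, as did tree-like and BDD-derived circuits \cite{pcv}. Recently the adder bounds were tightened and machine-checked for arbitrary prefix networks \cite{lean}.

These proofs start from a known architecture. After logic synthesis or a manual change, the architecture may be lost, while the number of gates is always known. We therefore ask how many gates an adder must have before it can be hard to verify. An answer requires a lower bound on the size of arbitrary adder circuits.

The closest earlier results concern circuits of exactly minimum size. Red'kin \cite{redkin} showed that addition without incoming carry needs $5n-3$ gates if all two-input gates are allowed. Lai and Muroga \cite{lai} showed that adders with the fewest NOR gates are cascades of basic modules. For parity, Schnorr \cite{schnorr} found the minimum size in the model used here. Minimum parity circuits were characterized by Kombarov \cite{kombarov} and, with free inverters, by Carmosino, Dang and Jackman \cite{cdj1}, who also recognize them in polynomial time \cite{cdj2}. We use the same method, gate elimination, but have to describe circuits that are not minimum.

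For {\em And-Inverter Graphs} (AIGs) we show the following, with no assumption on wiring, depth or fanout.
\begin{enumerate}
\item The minimum size of an $n$-bit adder is $7n$, and only RCAs attain it. In an adder with $7n+k$ gates, at least $n-52k$ positions are handled by separate full adder cells.
\item An adder with an internal BDD of size $S$ in the interleaved ordering has $7n+\Omega(\log (S/n))-O(1)$ gates. So every circuit with $7n+k$ gates can be checked against the adder function in time $2^{O(k)}n^3$.
\item The exponential dependence on $k\le n$ is necessary for symbolic simulation under every ordering. Under the {\em Exponential Time Hypothesis} (ETH) it is necessary for every algorithm.
\end{enumerate}
We know of no earlier proof of the value $7n$ for AIGs, but the main contribution is the case $k>0$.

Section \ref{se:not} fixes the notation. Section \ref{se:elim} analyzes the removal of one bit position, and Section \ref{se:real} derives the structure of small adders from it. The bounds on verification follow in Section \ref{se:ver}. We close with open problems.

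\section{Notation and Definition}\label{se:not}

\subsection{Adder Function}

An {\em $n$-bit adder} has inputs $c_{-1}$ and $a_i,b_i$ for $0\le i<n$. Its outputs are $s_0,\dots,s_{n-1}$ and $c_{n-1}$, where
$$s_i=a_i\oplus b_i\oplus c_{i-1},\qquad c_i=\maj(a_i,b_i,c_{i-1}).$$
For $n=1$ this is the {\em Full Adder} (FA). The FA is self-dual: complementing all inputs complements both outputs.

\subsection{Circuits}

All circuits are AIGs. The {\em nodes} are the inputs and the gates, and a {\em literal} is a node or its complement. A gate is the AND of the literals at its two {\em pins}, and outputs are literals. Size and depth count gates. A node {\em reaches} another if a directed path, possibly empty, leads from the first to the second.

\begin{example}\label{ex:fa}
The three gates $g=ab$, $g'=\ov a\,\ov b$ and $p=\ov g\,\ov{g'}$ compute $p=a\oplus b$. Three more compute $p\oplus c$, and one of them is $pc$. A seventh gate gives the carry $g\vee pc$. So the RCA can be built from $7n$ gates.
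\end{example}

Two nodes are {\em equivalent} if they compute equal or complementary functions. A circuit is {\em reduced} if no gate is constant, no two nodes are equivalent, and every gate reaches an output. In a reduced circuit the two pins of a gate come from different nodes.

\subsection{Restrictions}

Let $C$ have no constant gates, and consider a restriction $x=\varepsilon$ that leaves all outputs non-constant. A gate is {\em fixed} if its function becomes constant. A gate is {\em passing} if it is not fixed but one of its pins becomes constant. This pin, the {\em control}, becomes $1$. The other pin is the {\em data}. We write $z$ and $t$ for the numbers of fixed and passing gates.

Removing the fixed gates and bypassing the passing gates gives a circuit $C|_{x=\varepsilon}$. It has $z+t$ fewer gates, and none is constant. Each passing gate is {\em represented} by the first non-passing node found by following data pins backwards. A remaining node represents itself. Thus a wire of $C|_{x=\varepsilon}$ corresponds to a possibly empty chain of passing gates in $C$. On a given input of $C$, a passing gate is {\em active} if its control is $0$. An active gate forces its wire to a fixed value, and an inactive gate transmits its data.

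More generally, $C'$ arises from $C$ by {\em deleting gates} if its nodes are nodes of $C$ and its pins are unchanged, except that pins fed by a deleted gate $f$ are moved to literals of a single node $\varphi(f)$. Unused inputs may be dropped, and the outputs may be chosen anew. Restriction, propagation of constants, merging of equivalent nodes and removal of unused gates are of this kind, and so is any sequence of them. A circuit with non-constant outputs that is not reduced can be reduced by deleting at least one gate.

\subsection{Symbolic Simulation}

BDDs are reduced and ordered \cite{bryant}, and their size is the number of inner nodes. The nodes labeled $x$ correspond to the distinct subfunctions that result from assigning all earlier variables and that depend on $x$ \cite{wegener}. Setting variables to constants does not increase the size. The {\em interleaved ordering} is $c_{-1},a_0,b_0,\dots,a_{n-1},b_{n-1}$.

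{\em Symbolic simulation} builds the BDD of every gate in topological order. With constant-time hashing, a gate whose operands have size at most $S$ takes time $O(S^2)$.

\section{Gate Elimination}\label{se:elim}

In this section $w$ is a list of variables that contains none of $x,a,b$. Further, $c$ is a non-constant function of $w$, and $F$ is a possibly empty list of non-constant functions of $w$. Later $c$ will be a carry and $F$ the lower sum bits. We say that {\em $r$ gates can be eliminated} from a circuit if deleting at least $r$ gates gives a circuit with inputs $w$ and outputs $F$ and $c$.

\subsection{Exclusive Or}

We start with a form of Schnorr's argument \cite{schnorr}. Given an output $s$, call a passing gate {\em effective} if it reaches $s$ on a path without fixed gates.

\begin{lemma}\label{le:xor}
Let a circuit without constant gates have an output $s=x\oplus r$, where $r$ is non-constant and independent of $x$.
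\begin{enumerate}
\item For each value of $x$, at least two passing gates are effective.
\item The input $x$ feeds at least two pins.
\item Suppose the circuit is reduced and $z\le1$ for both values of $x$. Then $x$ feeds exactly two gates, $g_{x,0}$ with a pin $x$ and $g_{x,1}$ with a pin $\ov x$. Under $x=\varepsilon$ only $g_{x,\varepsilon}$ is fixed. It feeds exactly $t-1$ gates, and these and $g_{x,1-\varepsilon}$ are the passing gates.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Every path from $x$ to $s$ contains an effective gate, namely the successor of its last node that is $x$ or fixed. So there is at least one. If there is only one, its data is not reached by $x$, since such a path would contain a second one. The data is not constant, so some assignment to the other inputs makes it $0$. Then $s$ does not change with $x$, a contradiction.

(2) If $x$ feeds just one pin, the other pin of that gate is not reached by $x$. Making it $0$ gives the same contradiction.

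(3) By (2), $x$ feeds at least two gates. Two with the same polarity would give $z\ge2$, so there is exactly one of each polarity. If one fed the other, the latter would be constant or equivalent to $x$. The rest follows from the definitions.
\end{proof}

\subsection{Half Adder}

\begin{lemma}\label{le:ha}
Let $D$ have inputs $x,w$ and outputs $F$ and $s=x\oplus c$.
\begin{enumerate}
\item Three gates can be eliminated from $D$.
\item Suppose that a literal of $D$ computes $xc$ and that four gates cannot be eliminated. Then $D$ is reduced, and $x$ reaches exactly three gates,
$$P=x\gamma,\qquad Q=\ov x\,\ov\gamma,\qquad Y=\ov P\,\ov Q=s,$$
where $\gamma$ is a literal that computes $c$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Reduce $D$. Some value of $x$ fixes a gate, and $t\ge2$ by Lemma \ref{le:xor}.

(2) By (1), $D$ is already reduced. Both values of $x$ have $z+t\le3$, so Lemma \ref{le:xor}(3) applies with $t=2$. Put $P=g_{x,0}$ and $Q=g_{x,1}$. Each feeds exactly one gate. The gate for $xc$ is fixed by $x=0$, so $P=xc$.

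Consider $x=1$. The passing gates are $P$ and the successor $Y=\ov Q d$ of $Q$, and both are effective. Now $P$ becomes $c$ and $s$ becomes $\ov c$. They are represented by the same node, since otherwise merging would delete a fourth gate. This node strictly precedes $P$, while $P$ reaches $s$. Hence the node of $s$ is passing, and so it is $Y$. Since $P$ is effective, it reaches the node of $d$. If that node were not $P$, it would be non-passing and would represent $s$, and so it would precede $P$. Thus $d$ is a literal of $P$. As $x=0$ does not fix $Y$, we get $d=\ov P$.

Now $P$ and $Q$ feed only $Y$, so their other pins are not reached by $x$. From $P=xc$ and $Y=x\oplus c$ we get $Q=\ov x\,\ov c$. These two pins come from the same node, because $D$ is reduced.

Finally suppose that $Y$ feeds a gate. The input $x$ reaches $F$ only through $Y$, and $F$ is independent of $x$. For every $w$ some value of $x$ makes $Y=0$. So replacing $Y$ by $0$ preserves $F$. This deletes $P$, $Q$, $Y$ and the gate fed by $Y$, while $\gamma$ still computes $c$. This is a contradiction.
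\end{proof}

\subsection{Full Adder}

The next lemma is the core of the paper. A bit position costs seven gates, and it costs an eighth unless its inputs are confined to these seven.

\begin{lemma}\label{le:fa}
Let $C$ be a reduced circuit with inputs $a,b,w$ and outputs $F$, $s=a\oplus b\oplus c$ and $m=\maj(a,b,c)$.
\begin{enumerate}
\item Seven gates can be eliminated from $C$.
\item If eight gates cannot be eliminated, then at most seven gates are reached by $a$ or $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the four restrictions $a=0$, $a=1$, $b=0$ and $b=1$. None of them fixes $s$ or $m$. In particular, the gate of $m$ is fed by neither $a$ nor $b$.

\medskip\noindent{\bf Case 1: all four have $z+t\le3$.}
We show that eight gates can be eliminated. By Lemma \ref{le:xor}, each restriction has $z=1$ and $t=2$, and each $g_{x,\varepsilon}$ with $x\in\{a,b\}$ feeds exactly one gate. By self-duality assume that $m$ is an uncomplemented gate, $m=uv$. No literal of an input is $\ge m$, so $u$ and $v$ are literals of gates.

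\smallskip\noindent{\em Case 1a: $a=1$ fixes neither $u$ nor $v$} (or the same holds for $b=1$).
In $C|_{a=1}$ the gate $m$ remains and computes $b\vee c$. Its pins are $\ge b\vee c$, so they come from gates that are fixed by $b=1$. If these two gates differ, then $b=1$ has $z\ge3$ and $t\ge2$ in $C|_{a=1}$. In total $3+5$ gates are eliminated.

Otherwise $u$ and $v$ are represented by one node $N$, with the same polarity. Since $C$ is reduced, neither $u\le v$ nor $v\le u$ holds. A single passing gate changes a wire in one direction only. So each of the two passing gates lies on exactly one of the two wires from $N$ to $m$. Hence $N$ feeds two gates. Also, $N$ precedes both passing gates, so it is not reached by $a$. Then a literal of $N$ computes $b\vee c$ in $C$, and $N=g_{b,1}$. But $g_{b,1}$ feeds only one gate, a contradiction.

\smallskip\noindent{\em Case 1b: $g_{a,1}=g_{b,1}$, and this gate feeds $m$.}
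Under $a=1$ the passing gates are $g_{a,0}$ and $m$, and $m$ is not represented by $b$. So in $C|_{a=1}$ the input $b$ feeds at most one pin. This is its pin of $g_{b,0}$ or, if $g_{b,0}=g_{a,0}$, the pin fed by that gate. This contradicts Lemma \ref{le:xor}(2).

\smallskip\noindent{\em Case 1c: $g_{a,1}\ne g_{b,1}$, and both feed $m$.}
The gate $g_{a,0}$ neither equals nor feeds $g_{b,1}$. Otherwise all paths from $a$ to $s$ would run through $m$, which does not change with $a$ when $b=c$. The same holds with $a$ and $b$ exchanged. By symmetry and acyclicity we may also assume that $g_{a,0}$ does not feed $g_{b,0}$.

Under $a=0$, therefore, neither $m$ nor a gate fed by $b$ is passing. By Lemma \ref{le:xor}(2) both $g_{b,0}$ and $g_{b,1}$ remain in $C|_{a=0}$, and $g_{b,1}$ still feeds only $m$. Now set $b=0$. This fixes $g_{b,0}$ and $m$. It also removes $g_{b,1}$, which is not effective. Lemma \ref{le:xor}(1) gives two further gates, so again $3+5$ gates are eliminated.

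\medskip\noindent{\bf Case 2: some restriction has $z+t\ge4$.}
Applying Lemma \ref{le:ha}(1) after it proves (1). Now suppose that eight gates cannot be eliminated. Then all four restrictions have $z+t\le4$. If one has $z=2$, we choose it, and $t=2$. Otherwise Lemma \ref{le:xor}(3) applies, and we choose one with $z=1$ and $t=3$. By symmetry and self-duality let the chosen restriction be $a=0$.

Lemma \ref{le:ha}(2) applies to $D=C|_{a=0}$ with outputs $F$ and $s$, because $m$ becomes $bc$. So in $D$ the input $b$ reaches only $P=b\gamma$, $Q=\ov b\,\ov\gamma$ and $Y=\ov P\,\ov Q$. Here $P$ represents $m$ and $Y$ represents $s$. Let $R$ be the set of nodes of $D$ other than $b,P,Q,Y$.

Call a passing gate {\em outer} if it is represented by a node of $R$, and {\em inner} otherwise. We read an inner gate with the polarity of the node that represents it. When active, it then either {\em raises} its wire to $1$ or {\em lowers} it to $0$.

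In $C$, the gates of $R$ are fed only by $R$ and by outer gates. So it suffices to show that {\em no outer gate feeds a gate of $R$}. Then $a$ and $b$ reach only $P,Q,Y$ and the four removed gates.

For $a=c=1$ and $b=0$ we have $m=1$. Hence some inner gate $H$ raises the wire from $b$ to $P$ or the wire from $P$ to $m$. So there are at most two outer gates. If there is none, we are done.

\smallskip\noindent{\em Case 2a: two outer gates.}
Then $t=3$, the only inner gate is $H$, and $s=Y$. If $m=P$, or if $m$ lies on the wire from $P$ to $Y$, then $s\le\ov m$. This fails for $a=b=c=1$. So $H$ is the gate of $m$, and it lies on no wire between $b$, $P$, $Q$ and $Y$.

Consequently $b=0$ removes $P$, $Q$, $Y$ and $H$ from $C$. It removes nothing else, as $z+t\le4$. By Lemma \ref{le:ha}(2), $a$ reaches exactly three gates of $C|_{b=0}$. These must be $g_{a,0}$ and the two outer gates. So no outer gate feeds a gate of $R$.

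\smallskip\noindent{\em Case 2b: one outer gate $O$.}
We derive a contradiction. The data of $O$ is reached by neither $a$ nor $b$. Choose an assignment $w^*$ that makes it $0$. At $w^*$ it does not matter whether $O$ is active, so $O$ and $R$ have the same values as for $a=0$. Since $s$ must change with $a$, we obtain:
\begin{itemize}
\item[$(*)$] At $a=1$, $w=w^*$ and either value of $b$, some effective inner gate changes the value on its wire.
\end{itemize}

Suppose only one inner gate is effective. By $(*)$ its data at $w^*$ is the same for both values of $b$. Of $b,P,Q,Y$, only one has this property. It is $P$ or $Q$, and its value is $0$. Raising it gives $s=0$ for both values of $b$, which is wrong.

So $t=3$, and both inner gates are effective. The passing gate $g_{a,1}$ is active exactly when $a=1$. The other two are active exactly when $g=g_{a,0}$ is $1$. Moreover, $m$ is $P$ or lies on the wire from $P$ to $Y$. For $a=b=c=1$ we have $m=s=1$. So the second inner gate $H'$ comes after $m$, and it lowers the wire from $P$ to $Y$ or raises the wire from $Y$ to $s$. In both cases:
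\begin{itemize}
\item[$(**)$] If $H'$ is active and $Q=0$, then $s=1$.
\end{itemize}

Take any input with $a=b=1$ and $c=0$. No gate lowers $b$, so $Q=0$. Since $s=0$, the gate $H'$ is inactive. Hence $H'\ne g_{a,1}$, and $g=0$ on all these inputs. Only $g_{a,1}$ is active there, and it has to change its wire, because $m=1\ne bc$. So it does not raise $b$. It is not the gate of $m$ either, since $a$ does not feed that gate. Thus $H\ne g_{a,1}$.

Both inner gates are therefore controlled by $g$. By $(*)$, $g=1$ at $a=1$, $w=w^*$ for both values of $b$. Taking $b=1$, the previous paragraph gives $c(w^*)=1$. Taking $b=0$, we then have $Q=0$, and $(**)$ gives $s=1$. But $1\oplus0\oplus1=0$.
\end{proof}

\begin{lemma}\label{le:cell}
In the situation of Lemma \ref{le:fa}(2), exactly seven gates are reached by $a$ or $b$. They form an FA whose inputs are $a$, $b$ and a literal $\gamma$ that computes $c$. Removing them leaves a circuit for $F$ and $c$, and no pin is moved.
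\end{lemma}
\begin{proof}
Let $G$ be the set of these gates. It contains the gates of $s$ and $m$ and feeds no other gate. Let $e\ne a,b$ be a node outside $G$ that feeds $G$. It depends only on $w$.

Take $w_0,w_1$ with $c(w_0)=0$ and $c(w_1)=1$. Replace every such $e$ by the function $y\mapsto e(w_y)$ of a new input $y$, which is a literal or a constant. Then $G$ becomes an FA. If $e(w_0)=e(w_1)$ for some $e$, a gate can be deleted. But by Lemma \ref{le:fa}(1) every FA has at least seven gates.

So $|G|=7$, and $e(w_0)\ne e(w_1)$ for all such pairs. Thus every $e$ computes $c$ or $\ov c$, and as $C$ is reduced there is just one such node. No output in $F$ lies in $G$, since it would be equivalent to this node.
\end{proof}

\section{Circuit Realization}\label{se:real}

\subsection{Ripple Carry Adder}

Given an $n$-bit adder, we eliminate the positions $i=n-1,\dots,0$ in turn, with $F=(s_0,\dots,s_{i-1})$ and $c=c_{i-1}$. If eight gates can be eliminated, we do so and call $i$ {\em irregular}. Otherwise $i$ is {\em regular}. Then the current circuit is reduced, by Lemma \ref{le:fa}(1), and we remove the seven gates of Lemma \ref{le:cell}.

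For regular $i$, these gates together with $a_i,b_i$ are {\em cell $i$}. We write $\gamma_i$ for its incoming literal and call the gate of $m$ its {\em carry gate}. If $i$ and $i-1$ are regular, $\gamma_i$ is a literal of the carry gate of cell $i-1$. If $0$ is regular, $\gamma_0=c_{-1}$. With Example \ref{ex:fa} this proves:

\begin{theorem}\label{th:min}
The minimum size of an AIG for the $n$-bit adder is $7n$. Every AIG of this size is an RCA made of $n$ seven-gate FAs.
\end{theorem}

\subsection{Nearly Minimum Adders}

An irregular step may rewire positions far below it. So a cell found late in the process need not be a cell of the original circuit. We show that most cells are.

\begin{theorem}\label{th:struct}
Let $C$ be an AIG for the $n$-bit adder with $7n+k$ gates. There are a set $J$ of at least $n-52k$ positions and disjoint cells in $C$, one for each $j\in J$, such that:
\begin{enumerate}
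\item Cell $j$ consists of $a_j$, $b_j$ and seven gates that form an FA on $a_j$, $b_j$ and a literal $\gamma_j$.
\item No node of cell $j$ except its carry gate feeds a gate outside the cell. If $j+1\in J$, all such gates lie in cell $j+1$.
\item The node of $\gamma_j$ computes $c_{j-1}$ or its complement.
\end{enumerate}
\end{theorem}
\begin{proof}
Run the process above. At most $k$ positions are irregular. Call a gate of $C$ {\em extra} if it belongs to no cell. There are at most $7n+k-7(n-k)=8k$ extra gates. We mark
\begin{itemize}
\item the nodes that feed an extra gate in $C$,
\item for each extra gate $f$, the node $\varphi(f)$, if any, that receives its pins in the step that deletes $f$, and
\item the node of $\gamma_i$ whenever $i$ is regular and $i-1$ is irregular.
\end{itemize}
These are at most $16k+8k+k=25k$ nodes. A position is {\em bad} if it is irregular or its cell contains a marked node. Position $-1$ is bad if $c_{-1}$ is marked. At most $26k$ positions are bad. Let $J$ contain all $j\ge0$ for which neither $j$ nor $j-1$ is bad. Then $|J|\ge n-52k$. Fix $j\in J$.

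(1) When cell $j$ is removed, its pins are fed by the cell itself and by $\gamma_j$. All these nodes are unmarked. A pin that has been moved is fed by a marked node. So the pins of cell $j$ are the same in $C$.

(2) Let a node of cell $j$ feed a gate outside the cell in $C$. The node is unmarked, so the gate is not extra and belongs to a cell $i\ne j$. The wire is unchanged as long as both ends exist. Cell $j$ feeds no outside gate when it is removed, so $i>j$, and the node is that of $\gamma_i$. Since it is unmarked, $i-1$ is regular. Hence $i=j+1$, and the node is the carry gate.

(3) By (2) and acyclicity, neither $a_j$ nor $b_j$ reaches $\gamma_j$. So we can choose an input with $b_j=\gamma_j$. Changing $a_j$ then changes $s_j$ but not the carry gate, and hence no node outside the cell. Thus $s_j$ is computed inside the cell and is a function of $a_j,b_j,\gamma_j$. Setting $a_j=b_j=0$ shows that $c_{j-1}$ is a function of $\gamma_j$, and it is not constant.
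\end{proof}

\subsection{Fast Adders}

Let $j'<j$ be in $J$. Since $c_{j-1}$ depends on $a_{j'}$, the carry gate of cell $j'$ reaches $\gamma_j$. Inside cell $j$, a path from $\gamma_j$ to the carry gate has at least two gates, because no single input fixes the majority. So one path of $C$ contains at least $2(n-52k)$ gates. Solving for $k$ gives a trade-off for arbitrary AIGs, similar in form to Snir's bound for prefix circuits \cite{snir}:

\begin{theorem}\label{th:depth}
An AIG of depth $d$ for the $n$-bit adder has at least $7n+(2n-d)/104$ gates.
\end{theorem}

\section{Polynomial Verification}\label{se:ver}

\subsection{Upper Bound}

\begin{theorem}\label{th:upper}
\begin{enumerate}
\item In an AIG for the $n$-bit adder with at most $7n+k$ gates, every signal has BDD size at most $(2n+1)\cdot2^{156k+4}$ in the interleaved ordering.
\item Whether a given AIG with at most $7n+k$ gates is an $n$-bit adder can be decided in time $2^{O(k)}n^3$.
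\end{enumerate}
\end{theorem}
\begin{proof}
(1) Call a signal {\em local} if it is a function of $a_j,b_j,c_{j-1}$ for a single position $j$. All inputs are local, and so are all gates in the cells of Theorem \ref{th:struct}. The remaining gates are fed only by each other, by $c_{-1}$, by the at most $104k$ inputs at positions outside $J$, and by the at most $52k+1$ carry gates with $j\in J$ and $j+1\notin J$. So every signal is a function of at most $156k+2$ local signals.

Assign all variables that come before $a_i$, or all that come before $b_i$. The resulting subfunction is determined by $c_{i-1}$, by $a_i$ if it is assigned, and by those of the local signals that belong to positions below $i$. So each of the $2n+1$ variables labels at most $2^{156k+4}$ nodes.

(2) Run the symbolic simulation and reject as soon as a BDD exceeds the bound of (1). Otherwise compare the outputs with the BDDs of the adder function. Each of the at most $7n+k$ gates takes time $2^{O(k)}n^2$.
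\end{proof}

\subsection{Lower Bound for BDDs}

A circuit is {\em fully testable} if every single stuck-at fault at a node, a pin or an output changes its function. The following adder is fully testable, so removing untestable wires does not shrink it. Its hard signal is a quadratic form, for which we use the standard argument of counting subfunctions \cite{wegener}.

\begin{theorem}\label{th:lower}
There are constants $\delta>0$ and $k_0$ with the following property. For $k_0\le k\le n$, there is a fully testable AIG for the $n$-bit adder with at most $7n+k$ gates in which one signal has BDD size at least $2^{\delta k}$ under every variable ordering.
\end{theorem}
\begin{proof}
Let $N$ be the largest even number with $N\le k/12$. There is a constant $\eta>0$ such that for all large even $N$ some $3$-regular graph on $\{0,\dots,N-1\}$ has at least $\eta N$ edges leaving every set of $N/2$ vertices \cite{bollobas}. Let $E$ be its edge set, and put
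$$q=\bigoplus_{\{u,v\}\in E}a_ua_v.$$

Take the RCA of Example \ref{ex:fa}. Pass $s_{n-1}$ through a chain of $3N$ three-gate EXOR blocks that runs through $E$ twice. Each block adds one product $a_ua_v$, computed by a gate of its own. This takes $12N\le k$ further gates, and the end of the chain computes $s_{n-1}$ again. The middle of the chain computes $s_{n-1}\oplus q$. It becomes $q$ when the inputs at positions $n-2$ and $n-1$ are set to $0$.

Fix an ordering. At least $\eta N$ edges join the first $N/2$ variables of $q$ to the others. An edge shares a vertex with, or is joined by an edge to, at most $12$ other edges. So $\ell\ge\eta N/13$ of the crossing edges form an induced matching. Setting all other variables to $0$ leaves $x_1y_1\oplus\dots\oplus x_\ell y_\ell$, where all $x_i$ come before all $y_j$. The $2^\ell$ assignments to the $x_i$ give distinct subfunctions, which proves the size bound.

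It remains to check testability. Faults at inputs and outputs are detected, since the adder depends on every input and has no constant output. A fault in an FA makes an output of the FA constant or leaves at most six gates. By Theorem \ref{th:min} it changes the function of that FA. All eight input patterns of an FA can be applied. A wrong sum is visible at its own output, and a wrong carry at the next one. Likewise, a fault in an EXOR block changes its function, by Lemma \ref{le:ha}(1). All four patterns can be applied to the block, because $a_{n-1}$ changes the running sum but no product. A fault at a product gate changes that product on some input. The rest of the chain transmits each of these errors.
\end{proof}

Combining Theorems \ref{th:upper} and \ref{th:lower} locates the limit of symbolic simulation:

\begin{theorem}\label{th:threshold}
Let $k(n)\ge0$, and consider all AIGs for the $n$-bit adder with at most $7n+k(n)$ gates. Their symbolic simulation is polynomially bounded if and only if $k(n)=O(\log n)$. This holds for the interleaved ordering, and also if the best ordering is chosen for each circuit.
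\end{theorem}

\begin{remark}
The theorem concerns the whole class. Individual larger adders, such as the fast adders of \cite{polyadd}, can be easy to verify. By Theorem \ref{th:depth} all adders of logarithmic depth lie far above the threshold, so a guarantee for them has to use more than their size.
\end{remark}

\subsection{Other Proof Engines}

\begin{theorem}
Assume ETH. No algorithm decides in time $2^{o(k)}n^{O(1)}$ whether an AIG with at most $7n+k$ gates is an $n$-bit adder. If $k(n)=\omega(\log n)$ is computable in time polynomial in $n$, then this problem has no polynomial algorithm for $k=k(n)$.
\end{theorem}
\begin{proof}
Under ETH, satisfiability of a 3-CNF $\psi$ with $M$ clauses cannot be decided in time $2^{o(M)}$ \cite{ipz}. For $n\ge3M$, identify the variables of $\psi$ with distinct inputs $a_i$. In the RCA, replace the output $s_{n-1}$ by $s_{n-1}\oplus\psi$. The result has at most $7n+3M+2$ gates, and it is an adder exactly if $\psi$ is unsatisfiable. For the first claim take $n=3M$. For the second take the least $n\ge3M$ with $k(n)\ge3M+2$, which is $2^{o(M)}$.
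\end{proof}

\section{Conclusion}

For AIGs, polynomial verification extends from the RCA to every circuit with $7n+O(\log n)$ gates, whatever its origin. Size alone gives no such guarantee beyond this point, unconditionally for symbolic simulation and under ETH for other algorithms. The reason is a stable form of the lower bound $7n$: each additional gate can disturb only a constant number of bit positions.

We have not optimized the constants, and the best base of the exponential in $k$ is open. Our proof also does not cover circuits in which EXOR counts as a single gate. It would be interesting to know whether Red'kin's bound is stable in the same sense, and whether there is a similar threshold above the minimum size for a prescribed depth.

\begin{thebibliography}{99}

\bibitem{polyadd} R.~Drechsler, ``PolyAdd: Polynomial formal verification of adder circuits,'' in \emph{DDECS}, 2021, pp.~99--104. arXiv:2009.03242.

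\bibitem{fast} A.~Mahzoon and R.~Drechsler, ``Late breaking results: Polynomial formal verification of fast adders,'' in \emph{Design Automation Conf.}, 2021, pp.~1376--1377.

\bibitem{prefix} A.~Mahzoon and R.~Drechsler, ``Polynomial formal verification of prefix adders,'' in \emph{Asian Test Symp.}, 2021, pp.~85--90.

\bibitem{pcv} R.~Drechsler, ``Polynomial circuit verification using BDDs,'' arXiv:2104.03024, 2021.

\bibitem{lean} L.~M\"uller and R.~Drechsler, ``Machine-checked polynomial formal verification: Tighter adder bounds with AI-written Lean proofs,'' arXiv:2612.30879, 2026.

\bibitem{redkin} N.~P.~Red'kin, ``Minimal realization of a binary adder,'' \emph{Problemy Kibernetiki}, vol.~38, pp.~181--216, 1981. In Russian.

\bibitem{lai} H.~C.~Lai and S.~Muroga, ``Minimum parallel binary adders with NOR (NAND) gates,'' \emph{IEEE Trans. on Comp.}, vol.~C-28, 1979.

\bibitem{schnorr} C.~P.~Schnorr, ``Zwei lineare untere Schranken f\"ur die Komplexit\"at Boolescher Funktionen,'' \emph{Computing}, vol.~13, pp.~155--171, 1974.

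\bibitem{kombarov} Yu.~A.~Kombarov, ``The minimal circuits for linear Boolean functions,'' \emph{Moscow Univ. Math. Bull.}, vol.~66, 2011.

\bibitem{cdj1} M.~Carmosino, N.~Dang, and T.~Jackman, ``Simple circuit extensions for XOR in PTIME,'' arXiv:2511.16903, 2025.

\bibitem{cdj2} M.~Carmosino, N.~Dang, and T.~Jackman, ``Constructive separations from gate elimination,'' arXiv:2604.23958, 2026.

\bibitem{bryant} R.~E.~Bryant, ``Graph-based algorithms for Boolean function manipulation,'' \emph{IEEE Trans. on Comp.}, vol.~35, no.~8, pp.~677--691, 1986.

\bibitem{wegener} I.~Wegener, \emph{Branching Programs and Binary Decision Diagrams}. SIAM, 2000.

\bibitem{snir} M.~Snir, ``Depth-size trade-offs for parallel prefix computation,'' \emph{J. Algorithms}, vol.~7, pp.~185--201, 1986.

\bibitem{bollobas} B.~Bollob\'as, ``The isoperimetric number of random regular graphs,'' \emph{European J. Combin.}, vol.~9, pp.~241--244, 1988.

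\bibitem{ipz} R.~Impagliazzo, R.~Paturi, and F.~Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol.~63, pp.~512--530, 2001.

\end{thebibliography}

\end{document}
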